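\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}[2]{\mathcal{D}_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\TV}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\supp}{supp}

\title{Tight Mixing Times for Log-Concave Polynomials\\ without Approximate Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Anari, Liu, Oveis Gharan, Vinzant, and Vuong that the down-up walk on a distribution over $k$-sets with a log-concave generating polynomial mixes in $O(k\log(k/\epsilon))$ steps from every point of its support. The original proof develops an approximate exchange property and combines it with the entropy contraction theorem of Cryan, Guo, and Mousa. Ours needs no exchange property. It rests on a single covariance inequality, which is the second derivative test for log-concavity. One test function in this inequality gives a warm start, and another gives the entropy contraction. The proof is self-contained and yields the explicit bound $3\lceil k\log(2k/\epsilon)\rceil$.
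\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a probability distribution $\mu$ on the $k$-element subsets of $[n]$, where $k\geq 1$, together with its generating polynomial
\[ g_\mu(z)=\sum_{S\in\binom{[n]}{k}}\mu(S)\prod_{a\in S}z_a. \]
We study the case in which $g_\mu$ is log-concave on the nonnegative orthant. This covers the uniform distribution on the bases of any matroid \cite{AOV18}, as well as the homogeneous strongly Rayleigh distributions \cite{BBL09}, among which are weighted random spanning trees.

The standard sampler for such a distribution is the down-up walk $P$. It moves from $S_t$ to $S_{t+1}$ in two stages:
\begin{itemize}
\item Delete a uniformly random element of $S_t$, and call the remaining set $T$.
\item Pick $a\notin T$ with probability proportional to $\mu(T\cup\{a\})$, and put $S_{t+1}=T\cup\{a\}$.
\end{itemize}
We write $\tmix(P,S_0,\epsilon)$ for the least $t$ with $\TV{P^t(S_0,\cdot)-\mu}\leq\epsilon$.

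Anari, Liu, Oveis Gharan, and Vinzant \cite{ALOV19} bounded the spectral gap of $P$ from below by $1/k$. For constant $\epsilon$, this gives a mixing time bound whose main term is $k\log(1/\mu(S_0))$. Cryan, Guo, and Mousa \cite{CGM21} then showed that $P$ contracts relative entropy, which reduces the main term to $k\log\log(1/\mu(S_0))$. Neither bound is a function of $k$ alone, since $\mu(S_0)$ can be arbitrarily small. Anari, Liu, Oveis Gharan, Vinzant, and Vuong \cite{ALOVV21} removed the dependence on $\mu(S_0)$ and obtained the bound $O(k\log(k/\epsilon))$. Our contribution is a simpler proof of their theorem, which also supplies explicit constants.

\begin{theorem}\label{thm:main}
Suppose that $g_\mu$ is log-concave. Then for every $S_0\in\supp(\mu)$ and $\epsilon\in(0,1)$,
\[ \tmix(P,S_0,\epsilon)\leq 3\left\lceil k\log\frac{2k}{\epsilon}\right\rceil. \]
\end{theorem}

The order $k\log k$ is optimal: when $g_\mu\propto\prod_{i=1}^k(z_{2i-1}+z_{2i})$, the chain is the lazy walk on the $k$-dimensional hypercube.

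\subsection{Techniques}

We keep the two-phase plan of \cite{ALOVV21}, and their device of storing the current set in $k$ labeled positions. Once every position has been updated, the walk is at a \emph{warm start}, meaning that its law is at most $2^{O(k^2)}\mu$ pointwise. From there entropy contraction finishes the job.

In \cite{ALOVV21} the contraction is quoted from \cite{CGM21}, and the work lies in the warm start. They first prove an approximate exchange property: for all $S,T$ and $i\in S$, some $j\in T$ satisfies $\mu(S)\mu(T)\leq 2^{O(k)}\mu(S-i+j)\mu(T+i-j)$. This takes a $4\times4$ determinant computation, followed by an induction with two exchanges, an extremal choice, and a case analysis. They then sort the positions by their last update times and run a second induction, which conditions on the history of the walk and uses exchange to construct an injection between the terms of two sums.

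We replace both steps. Let $\pi$ be the law of a randomly ordered sample from $\mu$, and let $\pi_U$ be $\pi$ with the positions in $U$ pinned to their starting values. If $\pi$ were a product measure, updating position $i$ would turn $\pi_U$ into $\pi_{U-i}$. This is the textbook analysis of the hypercube. Our observation is that, under log-concavity, this identity survives as a pointwise inequality. Updating a free position costs nothing, and releasing a pinned position costs a factor of $2$ for each position that is already free. The walk starts with all positions pinned, so the total cost is $2^{\binom k2}$.

The factor of $2$ comes from substituting a function supported on two points into a covariance inequality (Lemma~\ref{lem:cov}). The same inequality drives the entropy contraction, so the warm start needs no additional structure theory. We prove the contraction too, and the only outside facts we use are the inequalities of Jensen and Pinsker and the data processing inequality.

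The static inequalities that we prove along the way are known. Lemma~\ref{lem:cov} is \cite[Lemma~6]{CGM21}. Our proof of the contraction is the argument of \cite[Lemmas~10 and~11]{CGM21}, arranged in terms of entropy increments; see \cite{AJKPV21,LS26,Erc26} for related treatments. The factor-$2$ correlation bound is due to Huh, Schr\"oter, and Wang \cite{HSW22} for matroids and to Br\"and\'en and Huh \cite[Proposition~2.19]{BH20} in general. Its iterated form, Lemma~\ref{lem:cond}, is a case of the reverse Khovanskii--Teissier inequality of Hu and Xiao \cite{HX23}. The two-phase plan has also been carried over to spin systems \cite{AJKPV21,Wan26,Opt26}. Closest to us is \cite{Opt26}, which combines an upper bound on conditional marginals with the last-update argument of \cite{ALOVV21}. What is new here, to our knowledge, is that the pairwise correlation bound suffices for Theorem~\ref{thm:main}, by way of the one-step comparison \eqref{eq:release}.

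\subsection{Structure of the Paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:mixing} derives Theorem~\ref{thm:main} from two inequalities, Lemmas~\ref{lem:entropy} and~\ref{lem:cond}. Section~\ref{sec:cov} proves the covariance inequality and deduces both of them from it.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are natural, and inequalities between measures are pointwise. We write $\one$ for the all-ones vector, $\one_a$ for the indicator of $a\in[n]$, and $U-i$ for $U\setminus\{i\}$. A \emph{word} is a finite sequence of letters from $[n]$. The length of a word $u$ is $|u|$, and $uv$ denotes concatenation. For $y\in[n]^k$ and $U\subseteq[k]$, the word $y_U$ consists of the letters of $y$ at the positions in $U$.

\subsection{Log-Concave Polynomials}

A polynomial $g$ with nonnegative coefficients is log-concave if $g(\lambda z+(1-\lambda)w)\geq g(z)^\lambda g(w)^{1-\lambda}$ for all $z,w\in\R^n_{\geq0}$ and $\lambda\in(0,1)$. This inequality is preserved by fixing a variable at a positive value, by positive scaling, and by pointwise limits. A multiaffine $g$ satisfies $\partial_a g=\lim_{c\to\infty}c^{-1}g|_{z_a=c}$. Hence, as noted in \cite{ALOVV21}, all iterated partial derivatives of a multiaffine log-concave polynomial are log-concave.

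From now on $g_\mu$ is assumed to be log-concave. Let $X=(X_1,\dots,X_k)$ list a sample from $\mu$ in uniformly random order, and let $\pi$ be the law of $X$. For a word $u$ of length $j\leq k$, define
\begin{equation}\label{eq:pi}
\pi(u):=\Pr[X_{[j]}=u]=\frac{(k-j)!}{k!}\,\partial_{u_1}\cdots\partial_{u_j}g_\mu(\one).
\end{equation}
Since $X$ is exchangeable, $\pi(u)$ does not depend on the order of the letters of $u$, and it is also the probability of seeing $u$ at any other $j$ prescribed positions. When $\pi(u)>0$ and $|uv|\leq k$, we put $\pi(v\mid u)=\pi(uv)/\pi(u)$.

\subsection{Down-Up Random Walk}

For $i\in[k]$, let $Q_i$ be the Markov kernel on $\supp(\pi)$ that replaces the $i$-th letter of $y$ by a letter $a$ drawn with probability $\pi(a\mid y_{[k]-i})$. If $T$ is the set of the other $k-1$ letters, this probability vanishes for $a\in T$ and is proportional to $\mu(T\cup\{a\})$ for $a\notin T$. We can therefore run the down-up walk as follows. Fix an ordering $x$ of $S_0$, draw independent uniform positions $i_1,i_2,\ldots\in[k]$, apply $Q_{i_1},Q_{i_2},\ldots$ in turn, and let $S_t$ be the set of letters present after $t$ steps. We say that a sequence of positions is \emph{covering} if every element of $[k]$ occurs in it.

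For a distribution $\nu$ on $\supp(\mu)$, let $\KL{\nu}{\mu}=\sum_S\nu(S)\log(\nu(S)/\mu(S))$. We use two textbook facts \cite{CT06}. Pinsker's inequality states that $\TV{\nu-\mu}^2\leq\frac12\KL{\nu}{\mu}$. The data processing inequality states that the divergence does not increase when the same Markov kernel is applied to both arguments. The following contraction theorem is reproved in Section~\ref{sec:cov}.

\begin{lemma}[\cite{CGM21}]\label{lem:entropy}
Every distribution $\nu$ on $\supp(\mu)$ satisfies $\KL{\nu P}{\mu}\leq(1-1/k)\,\KL{\nu}{\mu}$.
\end{lemma}

\section{Mixing Time Analysis}
\label{sec:mixing}

The main step is to show that every covering sequence produces a warm start.

\begin{lemma}\label{lem:warm}
Fix a covering sequence $i_1,\dots,i_s$, and let $\nu$ be the law of $S_s$ when these positions are updated. Then $\nu\leq 2^{\binom k2}\mu$.
\end{lemma}

We first deduce the theorem, as in \cite{ALOVV21}.

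\begin{proof}[Proof of Theorem~\ref{thm:main} assuming Lemmas~\ref{lem:entropy} and~\ref{lem:warm}]
Let $s=\lceil k\log(2k/\epsilon)\rceil$. The first $s$ positions fail to be covering with probability at most $ke^{-s/k}\leq\epsilon/2$. Conditioned on any particular covering sequence, the law $\nu$ of $S_s$ has $\KL{\nu}{\mu}\leq\binom k2\log2\leq k^2/2$ by Lemma~\ref{lem:warm}, and the law of $S_{3s}$ is $\nu P^{2s}$. Pinsker's inequality and Lemma~\ref{lem:entropy} give
\[ \TV{\nu P^{2s}-\mu}\leq\sqrt{\frac12\,e^{-2s/k}\,\frac{k^2}{2}}=\frac k2\,e^{-s/k}\leq\frac\epsilon4. \]
Averaging over the first $s$ positions, we get $\TV{P^{3s}(S_0,\cdot)-\mu}\leq\epsilon/2+\epsilon/4<\epsilon$.
\end{proof}

For Lemma~\ref{lem:warm} we need just one property of $\pi$: revealing a letter at most doubles the probability of another. Its proof is also in Section~\ref{sec:cov}.

\begin{lemma}\label{lem:cond}
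If $|uv|<k$ and $\pi(uv)>0$, then $\pi(a\mid uv)\leq2^{|v|}\,\pi(a\mid u)$ for every letter $a$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:warm}]
For $U\subseteq[k]$, let $\pi_U$ be the law of $X$ given $X_U=x_U$. Thus $\pi_{[k]}$ is the point mass at the starting word $x$, and $\pi_\emptyset=\pi$. We claim that
\begin{equation}\label{eq:release}
\pi_UQ_i=\pi_U\quad\text{if } i\notin U,
\qquad\qquad
\pi_UQ_i\leq2^{k-|U|}\,\pi_{U-i}\quad\text{if } i\in U.
\end{equation}
If $i\notin U$, then $Q_i$ redraws the $i$-th letter from its conditional law under $\pi_U$, and so preserves $\pi_U$.

Suppose that $i\in U$, and put $u=x_{U-i}$ and $a=x_i$. Both $\pi_UQ_i$ and $\pi_{U-i}$ are supported on the words $y\in\supp(\pi)$ with $y_{U-i}=u$. Take such a word, and let $v=y_{[k]\setminus U}$. Note that $\pi(ua)$ and $\pi(uv)$ are positive, because $x,y\in\supp(\pi)$. Bayes' rule and Lemma~\ref{lem:cond} now give
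\[
\frac{(\pi_UQ_i)(y)}{\pi_{U-i}(y)}
=\frac{\pi(v\mid ua)\,\pi(y_i\mid uv)}{\pi(v\mid u)\,\pi(y_i\mid uv)}
=\frac{\pi(a\mid uv)}{\pi(a\mid u)}
\leq2^{|v|}=2^{k-|U|},
\]
which proves \eqref{eq:release}.

Markov kernels preserve pointwise inequalities, so we may apply \eqref{eq:release} at each step, taking $U$ to be the set of positions not yet updated. Along a covering sequence, $U$ shrinks from $[k]$ to $\emptyset$ one position at a time. Therefore
\[ \pi_{[k]}Q_{i_1}\cdots Q_{i_s}\leq2^{0+1+\dots+(k-1)}\,\pi. \]
Forgetting the order of the letters turns this into $\nu\leq2^{\binom k2}\mu$.
\end{proof}

\section{Covariance Inequality}
\label{sec:cov}

It remains to prove Lemmas~\ref{lem:entropy} and~\ref{lem:cond}. Each follows from a choice of $h$ in the next lemma, which is the only place where log-concavity is used.

\begin{lemma}\label{lem:cov}
If $|u|\leq k-2$ and $\pi(u)>0$, then every $h:[n]\to\R$ satisfies
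\[ \sum_{a,b}\pi(ab\mid u)\,h(a)h(b)\leq\Big(\sum_a\pi(a\mid u)\,h(a)\Big)^2. \]
\end{lemma}

\begin{proof}
Both marginals of $(a,b)\mapsto\pi(ab\mid u)$ equal $a\mapsto\pi(a\mid u)$. The difference of the two sides is thus a covariance, and is unaffected by adding a constant to $h$. So assume that $\sum_a\pi(a\mid u)h(a)=0$.

Let $q=\partial_{u_1}\cdots\partial_{u_{|u|}}g_\mu$ and $\phi(t)=q(\one+th)$. The function $\phi$ is positive and log-concave near $0$. By \eqref{eq:pi}, $\phi'(0)$ is a multiple of $\sum_a\pi(a\mid u)h(a)$ and hence vanishes, while $\phi''(0)$ is a positive multiple of the left-hand side. Finally, $\phi''(0)=\phi(0)\,(\log\phi)''(0)\leq0$.
\end{proof}

The first test function is supported on two letters.

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
By appending the letters of $v$ one at a time, we may assume that $v$ is a single letter $b$. We have $\pi(b\mid u)>0$ by hypothesis. We may also assume that $\pi(a\mid u)>0$, since otherwise both sides vanish. Apply Lemma~\ref{lem:cov} to
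\[ h=\frac{\one_a}{\pi(a\mid u)}+\frac{\one_b}{\pi(b\mid u)}. \]
The right-hand side is $4$. All terms on the left are nonnegative, and keeping just the two cross terms gives
\[ \frac{2\,\pi(ab\mid u)}{\pi(a\mid u)\,\pi(b\mid u)}\leq4. \]
This is the inequality $\pi(a\mid ub)\leq2\,\pi(a\mid u)$.
\end{proof}

The second test function, as in \cite{CGM21}, is a likelihood ratio.

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Let $Y$ list a sample from $\nu$ in uniformly random order, and define $\rho(u)$ and $\rho(v\mid u)$ from $Y$ just as $\pi(u)$ and $\pi(v\mid u)$ were defined from $X$. For $j\in[k]$, put
\[ d_j=\E\log\frac{\rho(Y_j\mid Y_{[j-1]})}{\pi(Y_j\mid Y_{[j-1]})}. \]
The sum $d_1+\dots+d_j$ telescopes to the divergence of the law of $Y_{[j]}$ from that of $X_{[j]}$. Consider the kernel that takes a word $w$ of length $k-1$, appends a letter drawn from $\pi(\cdot\mid w)$, and forgets the order. It sends the law of $Y_{[k-1]}$ to $\nu P$, and the law of $X_{[k-1]}$ to $\mu$. Using data processing for the second relation, we obtain
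\[ \KL{\nu}{\mu}=d_1+\dots+d_k,\qquad \KL{\nu P}{\mu}\leq d_1+\dots+d_{k-1}. \]
It is therefore enough to show that $d_1\leq\dots\leq d_k$, for then $d_k\geq\frac1k\KL{\nu}{\mu}$.

Fix $1\leq j<k$ and a word $u$ of length $j-1$ with $\rho(u)>0$. Let $h(a)=\rho(a\mid u)/\pi(a\mid u)$, reading $0/0$ as $0$, so that $\sum_a\pi(a\mid u)h(a)=1$. By Jensen's inequality and Lemma~\ref{lem:cov},
\[
\sum_{a,b:\ \rho(ab\mid u)>0}\rho(ab\mid u)\log\frac{h(a)\,h(b)\,\pi(ab\mid u)}{\rho(ab\mid u)}
\leq\log\sum_{a,b}\pi(ab\mid u)\,h(a)h(b)\leq0.
\]
Average the left-hand side over $u$ with weights $\rho(u)$. Since $\rho(ab\mid u)$ is symmetric in $a$ and $b$, the factors $h(a)$ and $h(b)$ each contribute $d_j$. The factor $\pi(ab\mid u)/\rho(ab\mid u)$ contributes $-(d_j+d_{j+1})$. Hence $d_j-d_{j+1}\leq0$.
\end{proof}

\begin{thebibliography}{ALOVV21}

\bibitem[AJKPV21]{AJKPV21}
N.~Anari, V.~Jain, F.~Koehler, H.~T. Pham, and T.-D. Vuong.
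Entropic independence I: Modified log-Sobolev inequalities for fractionally log-concave distributions and high-temperature Ising models.
arXiv:2106.04105, 2021.

\bibitem[ALOV19]{ALOV19}
N.~Anari, K.~Liu, S.~Oveis Gharan, and C.~Vinzant.
Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid.
In \emph{STOC}, 2019.

\bibitem[ALOVV21]{ALOVV21}
N.~Anari, K.~Liu, S.~Oveis Gharan, C.~Vinzant, and T.-D. Vuong.
Log-concave polynomials IV: Approximate exchange, tight mixing times, and near-optimal sampling of forests.
In \emph{STOC}, 2021. arXiv:2004.07220.

\bibitem[AOV18]{AOV18}
N.~Anari, S.~Oveis Gharan, and C.~Vinzant.
Log-concave polynomials I: Entropy and a deterministic approximation algorithm for counting bases of matroids.
In \emph{FOCS}, 2018.

\bibitem[BBL09]{BBL09}
J.~Borcea, P.~Br\"and\'en, and T.~M. Liggett.
Negative dependence and the geometry of polynomials.
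\emph{J. Amer. Math. Soc.}, 22(2):521--567, 2009.

\bibitem[BH20]{BH20}
P.~Br\"and\'en and J.~Huh.
Lorentzian polynomials.
\emph{Ann. of Math.}, 192(3):821--891, 2020.

\bibitem[CGM21]{CGM21}
M.~Cryan, H.~Guo, and G.~Mousa.
Modified log-Sobolev inequalities for strongly log-concave distributions.
\emph{Ann. Probab.}, 49(1):506--525, 2021. Lemma numbers refer to arXiv:1903.06081.

\bibitem[CT06]{CT06}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}. Second edition, Wiley, 2006.

\bibitem[Erc26]{Erc26}
E.~Ercan.
Lorentzian entropy, subgaussian matrix concentration, and sharp functional inequalities for all matroids.
arXiv:2611.00626, 2026.

\bibitem[HSW22]{HSW22}
J.~Huh, B.~Schr\"oter, and B.~Wang.
Correlation bounds for fields and matroids.
\emph{J. Eur. Math. Soc.}, 24(4):1335--1351, 2022.

\bibitem[HX23]{HX23}
J.~Hu and J.~Xiao.
Intersection theoretic inequalities via Lorentzian polynomials.
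Preprint, 2023.

\bibitem[LS26]{LS26}
J.~Lee and J.~Seo.
Antiferromagnetic models are clique-minimizing.
arXiv:2608.17920, 2026.

\bibitem[Opt26]{Opt26}
\emph{Optimal mixing of Glauber dynamics for multi-spin systems near the tree uniqueness threshold}.
arXiv:2612.26738, 2026.

\bibitem[Wan26]{Wan26}
S.~Wang.
Optimal mixing of Glauber dynamics for the Sherrington--Kirkpatrick model at $\beta<1/2$.
arXiv:2608.22159, 2026.

\end{thebibliography}
\end{document}
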